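# How Many Regions Must an Attack Select? A Sharp Asymptotic Gaussian Isoperimetric Inequality for Joint $\ell_0^{\mathcal G}$ and $\ell_\infty$ Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Region-wise adversarial attacks select at most $k$ groups of pixels and change each selected pixel by at most $\varepsilon$. We determine the asymptotically best success rate that such an attack can guarantee against all classifiers on standard Gaussian inputs. Suppose the groups are disjoint or are sliding windows, $M$ of them are needed to cover the image, and the target class has probability $p$. For fixed $\varepsilon$ and $M\to\infty$, this rate is

$$\Phi\Big(\Phi^{-1}(p)+\min\Big\{\varepsilon,\frac{k}{\sigma_\varepsilon\sqrt M}\Big\}\Big)+o(1),\qquad \sigma_\varepsilon^2=\operatorname{Var}\lfloor Z/\varepsilon\rfloor,\quad Z\sim\mathcal N(0,1).$$

Hence $\varepsilon\sigma_\varepsilon\sqrt M$ regions are asymptotically necessary and sufficient to match the worst-case guarantee of a global $\ell_\infty$ attack. Below this threshold, a sum of quantized pixels gives an asymptotically most robust classifier. A black-box attack attains the rate with polynomially many label queries. We also prove the sharp rate, in an explicit range of budgets, for i.i.d. regions over a fixed finite alphabet.

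## 1 INTRODUCTION

Image classifiers can often be fooled by perturbations that are both faint and confined to a small part of the image. The paper *Query Efficient Black-Box Adversarial Attack with Automatic Region Selection*, cited below as FTAS, formalizes this with two constraints. An $\ell_0^{\mathcal G}$ constraint limits the number of perturbed windows, and an $\ell_\infty$ constraint limits the amplitude. In its experiments, windows covering 30% of an image often come close to the success rate of global attacks. Windows selected for each image also tend to beat windows fixed in advance. We ask how far the number of windows can be reduced, by any method.

The classifier-independent bounds that we know of treat one constraint at a time. Gaussian isoperimetry supplies perturbations that are small but may touch every pixel (Fawzi et al., 2018). Concentration in Hamming distance supplies perturbations that are sparse but have unrestricted amplitude (Shafahi et al., 2019; Etesami et al., 2020). These are different perturbations, so the two results do not combine. The joint constraint set is non-convex, and it has empty interior when $k<M$.

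We solve the joint problem asymptotically for Gaussian inputs. Theorem 1 gives a black-box attack that reaches the rate in the abstract against every classifier. Theorem 2 gives a classifier against which no attack does asymptotically better, even with white-box access and unlimited computation. The fraction of regions needed is therefore of order $M^{-1/2}$, with an explicit constant. Linear classifiers predict a strictly smaller constant. Theorem 3 treats quantized images in $[0,1]^d$ with i.i.d. regions, allowing dependence inside each region.

Our results concern the threat model of FTAS and make no convexity or smoothness assumption on the classifier. They are asymptotic statements about product distributions, and we make no claim about natural images.

## 2 ADVERSARIAL ATTACK WITH REGION CONSTRAINTS

### 2.1 THREAT MODEL

Let $\mathcal G$ be a family of possibly overlapping groups covering $[d]$. Let $\|\delta\|_0^{\mathcal G}$ be the least number of groups covering the support of $\delta$, and put

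$$\Delta=\{\delta\in\mathbb R^d:\ \|\delta\|_0^{\mathcal G}\le k,\ \|\delta\|_\infty\le\varepsilon\}.$$

Let $A$ be the Borel set of inputs that receive the target label. An attack maps $x$ to some $\delta\in\Delta$ and succeeds if $x+\delta\in A$. Inputs already in $A$ count as successes. For $x$ drawn from the standard Gaussian measure $\gamma$, no attack succeeds with probability above $\gamma(A+\Delta)$. Section 4 returns to the constraint $x+\delta\in[0,1]^d$.

**Definition 1.** *The covering number $M$ is the least number of groups covering $[d]$. A packing is a set of pixels meeting each group at most once. The packing number $\nu$ is the largest size of a packing.*

Clearly $\nu\le M$, with equality for disjoint groups. Equality also holds for sliding windows of any size and stride that cover the image. In one dimension, repeatedly take the leftmost uncovered point and cover it by the window that reaches furthest right. The points taken form a packing as large as the cover. In higher dimensions, take products of these covers and packings.

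### 2.2 THE GAUSSIAN PROFILE

Let $\varphi$ and $\Phi$ be the density and distribution function of $Z\sim\mathcal N(0,1)$. For $r\in\mathbb R$ define

$$J_r(p)=\Phi(\Phi^{-1}(p)+r),\qquad J_r(0)=0,\quad J_r(1)=1.$$

The Gaussian isoperimetric inequality (Sudakov & Tsirelson, 1974; Borell, 1975) states that the Euclidean $r$-neighborhood of a set of measure $p$ has measure at least $J_r(p)$. Our bounds use

$$R(k,n)=\min\Big\{\varepsilon,\frac{k}{\sigma\sqrt n}\Big\},$$

where, by Lemma 3 below,

$$\sigma^2=\sigma_\varepsilon^2=\operatorname{Var}\lfloor Z/\varepsilon\rfloor=\frac1{\varepsilon^2}+\frac1{12}+\sum_{n\ge1}\Big(\frac4{\varepsilon^2}+\frac1{\pi^2n^2}\Big)e^{-2\pi^2n^2/\varepsilon^2}.\tag{1}$$

Throughout, $K=e^{\varepsilon^2/2}$.

## 3 PROPOSED METHOD

The attack visits the regions in order. In each one it searches for a good bounded modification, then decides whether the improvement is worth one unit of budget.

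### 3.1 CONDITIONAL PAYOFF

Partition $[d]$ into regions $P_1,\dots,P_M$, each contained in a group. Fix $0<\eta<\frac12\min\{1,\varepsilon\}$ and set

$$\zeta=(\eta/K)^2,\qquad F=\zeta+(1-2\zeta)\mathbf 1_A.$$

Once the first $i-1$ regions are final, let $h_i(z)$ be the mean of $F$ when region $i$ equals $z$ and the later regions are fresh Gaussians. One label query simulates a coin with bias $h_i(z)$.

### 3.2 THE SUBPROBLEM FOR ONE REGION

We value a state with conditional payoff $p$ at $J_r(p)$, where $r$ measures the remaining budget. Selecting a region lowers $r$ by some $s$. Our main technical result says that, if this choice is made well, processing a region loses only $O(s^2)$, with an explicit coefficient.

**Lemma 1.** *Fix $0<\rho<\varepsilon$, $\zeta\in(0,\frac12)$ and $\theta>0$. There is $s_0>0$ such that for all $s\in[0,s_0]$, all $r\in[0,\rho]$ and all nondecreasing $h:\mathbb R\to[\zeta,1-\zeta]$,*

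$$\mathbb E\max\big\{J_r(h(Z)),\,J_{r-s}(h(Z+\varepsilon))\big\}\ \ge\ J_{r-r\sigma^2s^2/2}\big(\mathbb Eh(Z)\big)-\theta s^2 .$$

The next lemma gives an efficient substitute for the move $z\mapsto z+\varepsilon$ when the region has many pixels and $h$ is not monotone.

**Lemma 2.** *Fix $\varepsilon>0$ and let $\beta\in(0,1)$. Let $h:\mathbb R^B\to[0,1]$ be Borel and accessible through coins of bias $h(z)$. There is a procedure $\mathrm{Search}_\beta$, using $\operatorname{poly}(B/\beta)$ coins, that maps $X$ to $X'$ with $\|X'-X\|_\infty\le\varepsilon$ and satisfies, for standard Gaussian $X$,*

$$\Pr[h(X')>t-\beta]\ \ge\ J_\varepsilon\big(\Pr[h(X)>t]\big)-\beta\qquad\text{for all }t.\tag{2}$$

Both lemmas are proved in Appendix B.

### 3.3 ALGORITHM

Choose a concave nondecreasing $C^2$ function $\chi$ on $[0,\infty)$ that equals the identity on $[0,\varepsilon-2\eta]$ and is constant on $[\varepsilon-\eta,\infty)$. With $n$ regions and $j$ units of budget left, we use the radius

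$$\psi_n(j)=\chi\Big(\frac{j}{\sigma\sqrt{n+\eta M}}\Big).$$

**Algorithm 1** (sequential region selection)

1. Set $x'=x$, $j=k$ and $\beta=(\eta/(5KM))^2$.
2. For $i=1,\dots,M$, as long as $j\ge1$:
   - Let $n=M-i$ and $z=x_{P_i}$. Run $\mathrm{Search}_\beta$ on $h_i$ from $z$ to obtain $z'$.
   - Compute estimates $\hat h,\hat h'\in[0,1]$ of $h_i(z),h_i(z')$ that, with probability at least $1-\beta$, are both accurate to within $\beta$.
   - If $J_{\psi_n(j-1)}(\hat h')>J_{\psi_n(j)}(\hat h)$, set $x'_{P_i}=z'$ and decrease $j$ by one.
3. Return $\delta=x'-x$.

The output always lies in $\Delta$. The queries contain fresh Gaussian regions and need not be close to $x$.

## 4 THEORETICAL PERFORMANCE BOUNDS

**Assumption 1.** *The input is $x\sim\mathcal N(0,I_d)$, and the target class is a Borel set $A$ with $\gamma(A)=p\in(0,1)$.*

**Theorem 1** (guarantee). *For all $\varepsilon,\xi>0$ there are $\eta$, $M_0$ and $C$, depending only on $\varepsilon$ and $\xi$, with the following property. Under Assumption 1, for every $\mathcal G$ with $M\ge M_0$ and every $k$, Algorithm 1 satisfies*

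$$\Pr[x+\delta\in A]\ \ge\ J_{R(k,M)}(p)-\xi .$$

*It makes at most $Cd^{O(1)}$ label queries, where the exponent is absolute.*

**Theorem 2** (limit for all attacks). *For all $\varepsilon>0$, $\mathcal G$, $k$ and $p\in(0,1)$, there is a Borel set $A$ with $\gamma(A)=p$ and*

$$\gamma(A+\Delta)\ \le\ J_{R(k,\nu)}(p)+C_\varepsilon\,\nu^{-1/4},$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

The two bounds meet when $\nu=M$.

**Corollary 1.** *Fix $\varepsilon>0$. For disjoint groups or sliding windows, as $M\to\infty$,*

$$\inf_{\gamma(A)=p}\gamma(A+\Delta)=J_{R(k,M)}(p)+o(1),$$

*uniformly in $p$, $k$ and the sizes of the groups.*

**Remark 1** (box constraint). Suppose $x_i=T_i(Z_i)$, where the $Z_i$ are independent standard Gaussians and each $T_i:\mathbb R\to[0,1]$ is $L$-Lipschitz. This includes uniform pixels and a fixed image with clipped Gaussian noise. Apply Theorem 1 to the preimage of $A$. A successful $\delta\in\Delta$ with $x+\delta\in[0,1]^d$ then exists with at least the stated probability, computed with $\varepsilon/L$ in place of $\varepsilon$. The constant obtained this way need not be sharp.

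For quantized images we do obtain the sharp constant. Let $\Omega\subset[0,1]^B$ be finite, and let $\mu$ be a law with support $\Omega$. Join two points of $\Omega$ if their $\ell_\infty$ distance is at most $\varepsilon$. Assume that this graph is connected and that $|\Omega|\ge2$. Write $N(S)$ for $S$ together with its neighbors. Let $\sigma_\mu^2$ be the largest variance of a function that changes by at most $1$ along each edge.

**Theorem 3** (finite alphabets). *Let the groups be $M$ disjoint regions, drawn independently from the fixed law $\mu$. Fix $t>0$ such that $\mu(N(S))\ge J_t(\mu(S))$ for all $S\subseteq\Omega$. If $k/(\sigma_\mu\sqrt M)\to t$, $A_M\subseteq\Omega^M$ and $\mu^M(A_M)\to p\in(0,1)$, then*

$$\liminf_{M\to\infty}\ \mu^M(A_M+\Delta)\ge J_t(p).$$

*For some such sequence $A_M$, the limit equals $J_t(p)$.*

By connectivity, every sufficiently small $t$ is admissible. The theorems are proved in Appendix C.

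## 5 COMPARISON OF ATTACK MODES

In this section Assumption 1 holds, $p$ and $\varepsilon$ are fixed, and $\nu=M\to\infty$.

**Global attack mode.** A global $\ell_\infty$ attack has worst-case rate exactly $J_\varepsilon(p)$. Isoperimetry gives the lower bound, and a coordinate half-space attains it. By Corollary 1, region-wise attacks reach this rate up to $o(1)$ if and only if

$$k\ge(1-o(1))\,\varepsilon\sigma_\varepsilon\sqrt M .$$

The constant $\varepsilon\sigma_\varepsilon$ tends to $1$ as $\varepsilon\to0$, is about $1.04$ at $\varepsilon=1$, and is asymptotic to $\varepsilon/2$ as $\varepsilon\to\infty$. This compares two worst cases. On a particular classifier, the global attack may be much stronger.

**Region-wise attack mode.** The groups affect the asymptotic worst case only through $M$. If $w$ divides both sides of the image, allowing all $w\times w$ windows gives the same rate as allowing only the disjoint tiles.

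Linear classifiers are not extremal. Let $v$ be the weight vector and let $k\le M$. Let $a_1\ge\dots\ge a_M$ be the $\ell_1$ norms of $v$ on the regions, and put $S=a_1+\dots+a_k$. Splitting $a$ into $(a-a_k)_+$ and $\min\{a,a_k\}$ gives

$$\|v\|_2\le\|a\|_2\le S-ka_k+\sqrt M\,a_k\le S\max\{1,\sqrt M/k\}.$$

The best attack therefore succeeds with probability at least $J_r(p)$, where $r=\varepsilon\min\{1,k/\sqrt M\}$. By (1), $r>R(k,M)$ whenever $0<k<\varepsilon\sigma_\varepsilon\sqrt M$.

**Region-fixed attack mode.** Ajtai & Linial (1993) showed that there are Boolean functions of $M$ uniform bits, with mean $\frac12+o(1)$, that have the following property. For every set of $o(M/\log^2M)$ bits, the remaining bits determine the value with probability $1-o(1)$.

Apply such a function to the signs of the pixels in a maximum packing. An attack whose $o(M/\log^2M)$ groups are chosen independently of $x$ then succeeds with probability at most $\frac12+o(1)$. Selecting the groups after seeing $x$ reaches $\Phi(\varepsilon)-o(1)$ with $O_\varepsilon(\sqrt M)$ groups.

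## 6 CONCLUSION

For Gaussian inputs, fixed amplitude, and disjoint or sliding-window groups, we determined the asymptotic worst-case success rate under joint $\ell_0^{\mathcal G}$ and $\ell_\infty$ constraints. A label-only attack attains it. The proof of Lemma 1 uses compactness, so it gives no explicit $M_0$. We have not optimized the query count, which is too large for practical use. For group families with $\nu<M$, our two bounds may differ.

## APPENDIX

Part A discusses earlier work. Part B proves the lemmas for one region, and Part C proves the theorems.

## A RELATED WORK

Croce & Hein (2019) and FTAS design attacks that are both sparse and bounded. The convergence theorem of FTAS assumes restricted strong convexity and controls the distance to an optimizer. It does not say how many groups are needed to change a label. Delgosha et al. (2021) show that nonlinear classifiers help against unbounded sparse attacks on Gaussian mixtures.

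The closest isoperimetric result is that of Alon et al. (1998), which extends Harper's theorem (1966) asymptotically to Cartesian powers of a fixed graph. They introduce the spread constant, our $\sigma_\mu^2$, and use sums of a Lipschitz function of maximal variance as extremal examples. Our examples follow that construction. Their result gives the tail exponent for $\sqrt M\ll k\ll M$, and their metric allows repeated moves in one coordinate. We treat $k=\Theta(\sqrt M)$ and allow each region to move only once. This restriction causes the saturation at $\varepsilon$.

Sequential tampering guided by conditional probabilities goes back to Lichtenstein et al. (1989). Etesami et al. (2020) use it to obtain polynomial-time attacks in Hamming distance, and Beigi et al. (2025) treat Gaussian inputs in Euclidean distance. Both are optimal up to constant factors for a single constraint. Algorithm 1 follows the same template. Its selection rule and Lemma 1 are what give the joint constraint and the sharp constant.

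Tensorizing a functional inequality in one coordinate is in the spirit of Bobkov (1997). Lemma 4 is a form of the rearrangement of Ehrhard (1983).

## B PROOFS FOR ONE REGION

### B.1 BASIC FACTS

We have $J_r'(p)=\exp(-r\Phi^{-1}(p)-r^2/2)$. Thus $J_r$ is concave for $r\ge0$, and $\int_0^1(J_r')^2=e^{r^2}$. Its inverse is $J_{-r}$. Cauchy–Schwarz and $\varphi\le1$ give

$$|J_r(p)-J_r(q)|\le K|p-q|^{1/2}\quad(|r|\le\varepsilon),\qquad |J_r(p)-J_{r'}(p)|\le|r-r'|.\tag{3}$$

For nondecreasing $h:\mathbb R\to[0,1]$ and $r\ge0$,

$$\mathbb EJ_r(h(Z+r))\ge J_r(\mathbb Eh(Z)).\tag{4}$$

To see this, apply Gaussian isoperimetry to $\{(z,w):w\le\Phi^{-1}(h(z))\}$. Its $r$-neighborhood lies in $\{(z,w):w\le\Phi^{-1}(h(z+r))+r\}$.

**Lemma 3.** *Identity (1) holds. If $W:\mathbb R\to\mathbb R$ is nondecreasing and $W(z+\varepsilon)-W(z)\le c$ for almost every $z$, then $\operatorname{Var}W(Z)\le c^2\sigma^2$.*

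*Proof.* Take $W$ right-continuous, so that the hypothesis holds everywhere. If $c=0$, then $W$ is constant. Otherwise scale to $c=1$. We have $W=\int_0^1\lfloor W+u\rfloor\,du$, and each $\lfloor W+u\rfloor$ satisfies the hypothesis. By convexity of the variance, we may assume that $W$ is integer-valued.

Let $V(z)=\lfloor z/\varepsilon+b\rfloor$, with $b$ chosen so that $\mathbb EV=\mathbb EW$. If $V(z)>W(z)$ and $z'>z$, then

$$V(z')\ge W(z)+1+\lfloor(z'-z)/\varepsilon\rfloor\ge W(z').$$

So $\{V<W\}$ lies to the left of $\{V>W\}$. If either set is empty, then $V=W$ almost everywhere. Otherwise, since $V+W$ is nondecreasing, some constant $m$ satisfies $(V-W)(V+W-m)\ge0$ everywhere. In both cases $\operatorname{Var}W\le\operatorname{Var}V$.

The function $S(y)=\lfloor y\rfloor-y+\frac12$ has the Fourier expansions

$$S(y)=\sum_{n\ge1}\frac{\sin2\pi ny}{\pi n},\qquad S(y)^2=\frac1{12}+\sum_{n\ge1}\frac{\cos2\pi ny}{\pi^2n^2}.$$

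Also $\mathbb E\cos(aZ+u)=e^{-a^2/2}\cos u$ and $\mathbb E[Z\sin(aZ+u)]=ae^{-a^2/2}\cos u$. Therefore

$$\operatorname{Var}V\le\mathbb E\big(Z/\varepsilon+S(Z/\varepsilon+b)\big)^2=\frac1{\varepsilon^2}+\frac1{12}+\sum_{n\ge1}\Big(\frac4{\varepsilon^2}+\frac1{\pi^2n^2}\Big)e^{-2\pi^2n^2/\varepsilon^2}\cos2\pi nb .$$

The right side is largest at $b=0$. There the inequality is an equality, because $\mathbb E\lfloor Z/\varepsilon\rfloor=-\frac12$. $\square$

### B.2 PROOF OF LEMMA 1

The case $s=0$ follows from (4). Suppose that the lemma fails for $(s_n,r_n,h_n)$ with $0<s_n\to0$, and put $p_n=\mathbb Eh_n(Z)$. By Helly's selection theorem, we may assume that $r_n\to r$, $p_n\to p$ and $h_n\to h$ pointwise. Below, $c$ and $C$ are positive constants that do not depend on $n$, $z$ or $T$.

***First step: the limit is constant.*** Passing to the limit in the failed inequality gives $\mathbb EJ_r(h(Z+\varepsilon))\le J_r(\mathbb Eh(Z))$. By (4), the left side is at least $J_r(\mathbb Eh(Z+\varepsilon-r))$. Hence $\mathbb Eh(Z+\varepsilon-r)\le\mathbb Eh(Z)$. Since $h$ is nondecreasing and $r<\varepsilon$, this forces $h\equiv p$.

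***Second step: expansion.*** Define

$$Y_n=J_{r_n}(h_n)-J_{r_n}(p_n),\qquad D_n=J_{r_n}'(p_n)(h_n-p_n)-Y_n,$$

$$g_n(z)=\big(J_{r_n-s_n}(h_n(z+\varepsilon))-J_{r_n}(h_n(z))\big)_+,\qquad N_n^2=\mathbb EY_n^2 .$$

Here $D_n\ge0$ is the loss due to concavity, and $g_n$ is the gain from moving. The function $Y_n$ is nondecreasing, is bounded by $1$ in absolute value, and tends to $0$ pointwise. So $N_n\to0$. Also $\mathbb ED_n=-\mathbb EY_n$.

Let $\omega_n=\varphi(\Phi^{-1}(p_n)+r_n)$, which tends to some $\omega>0$. At the point $J_{r_n}(p_n)$ we have $J_{-r_n}''/J_{-r_n}'=r_n/\omega_n$. Since $h_n$ takes values in $[\zeta,1-\zeta]$, Taylor's theorem for $J_{-r_n}$ gives, uniformly,

$$D_n=\frac{r_n}{2\omega_n}Y_n^2+O(|Y_n|^3),\qquad D_n\le CY_n^2.\tag{5}$$

On $[\zeta,1-\zeta]$, the derivative $J_{r_n}'$ lies between two positive constants. Hence, for some $c\in(0,1)$,

$$D_n\le(1-c)^2|Y_n|\quad\text{wherever }Y_n<0.\tag{6}$$

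The left side of the failed inequality is $J_{r_n}(p_n)-\mathbb ED_n+\mathbb Eg_n$. Its right side is $J_{r_n}(p_n)-(r\sigma^2\omega/2+\theta+o(1))s_n^2$. So for large $n$,

$$\mathbb Eg_n+\tfrac12(r\sigma^2\omega+\theta)s_n^2\le\mathbb ED_n\le CN_n^2.\tag{7}$$

In particular $N_n>0$.

***Third step: rescaling.*** The functions $W_n=Y_n/N_n$ are nondecreasing with $\mathbb EW_n^2=1$, so they are locally uniformly bounded. By Helly's theorem and (7), we may assume that

$$W_n\to W\text{ pointwise},\qquad s_n/N_n\to\lambda<\infty,\qquad g_n/N_n\to0\text{ almost everywhere}.$$

The $W_n$ are bounded in $L^2$ and $\mathbb EW_n=O(N_n)$, so $\mathbb EW=0$. By the definition of $g_n$,

$$Y_n(z+\varepsilon)-Y_n(z)\le g_n(z)+\big(J_{r_n}-J_{r_n-s_n}\big)(h_n(z+\varepsilon)).\tag{8}$$

The last term is always at most $s_n$. For fixed $z$ it equals $(\omega+o(1))s_n$, by the first step. Thus $W(z+\varepsilon)-W(z)\le\lambda\omega$ almost everywhere, and Lemma 3 gives

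$$\mathbb EW^2\le\sigma^2\lambda^2\omega^2.\tag{9}$$

***Fourth step: the gain pays for the tails.*** Put

$$H_n(z)=\sum_{i=1}^{\lfloor z/\varepsilon\rfloor}g_n(z-i\varepsilon)\quad(z\ge0),\qquad H_n(z)=\sum_{i=0}^{\lfloor|z|/\varepsilon\rfloor-1}g_n(z+i\varepsilon)\quad(z<0).$$

Sum (8) along the steps that join $z$ to $[-\varepsilon,\varepsilon]$, and use monotonicity of $Y_n$. This gives

$$|Y_n|\le a_n+H_n,\qquad a_n(z)=C(1+|z|)N_n .$$

Since $|Y_n|\le1$, we get $Y_n^2\le a_n|Y_n|+H_n$, and hence

$$Y_n^2\le a_n^2+2H_n.\tag{10}$$

On the left tail we need a better constant in front of $H_n$:

$$D_n\le Ca_n^2+(1-c)H_n\qquad(z<0).\tag{11}$$

If $|Y_n|\le a_n/c$, this follows from (5). Otherwise $Y_n(z)<0$, because $Y_n(z)\le Y_n(0)\le a_n(z)$. In that case $H_n\ge(1-c)|Y_n|$, and (6) gives (11).

In the $i$-th term of $H_n(z)$, the argument $x$ of $g_n$ satisfies $|x|=|z|-i\varepsilon$. So $\varphi(z)\le e^{-i\varepsilon T/2}\varphi(x)$ when $|z|>T$. With $b_T=(e^{\varepsilon T/2}-1)^{-1}$, a change of variables in each term yields

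$$\mathbb E[H_n;Z>T]\le b_T\,\mathbb Eg_n,\qquad \mathbb E[H_n;Z<-T]\le(1+b_T)\,\mathbb Eg_n.\tag{12}$$

Let $e_T=\mathbb E[(1+|Z|)^2;|Z|>T]$. Use (5) and (10) on the right tail, and (11) on the left tail. For all large $T$,

$$\mathbb E[D_n;|Z|>T]\le(1-c/2)\,\mathbb Eg_n+Ce_TN_n^2.\tag{13}$$

***Conclusion.*** By (5), $D_n/N_n^2\to rW^2/(2\omega)$ boundedly on $[-T,T]$. Insert (13) into (7) and divide by $N_n^2$. Let $n\to\infty$ and then $T\to\infty$. Using (9), we obtain

$$\frac c2\limsup_n\frac{\mathbb Eg_n}{N_n^2}+\frac{(r\sigma^2\omega+\theta)\lambda^2}{2}\le\frac{r}{2\omega}\mathbb EW^2\le\frac{r\sigma^2\omega\lambda^2}{2}.$$

Thus $\lambda=0$ and $\mathbb Eg_n=o(N_n^2)$. By (9), $W=0$ almost everywhere. Now (10) and (12) give $1=\mathbb EW_n^2\le Ce_T+o(1)$ for every $T>0$. This is false for large $T$. $\square$

### B.3 REARRANGEMENT

For Borel $h:\mathbb R^B\to[0,1]$ and standard Gaussian $X$, let $h^*$ be the quantile function of $h(X)$ composed with $\Phi$. Then $h^*$ is nondecreasing, and $h^*(Z)$ has the law of $h(X)$.

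**Lemma 4.** *If $X'$ satisfies (2) and $r,r'\in[0,\varepsilon]$, then*

$$\mathbb E\max\{J_r(h(X)),J_{r'}(h(X'))\}\ge\mathbb E\max\{J_r(h^*(Z)),J_{r'}(h^*(Z+\varepsilon))\}-2K\sqrt\beta .$$

*The same holds with the first entry of each maximum deleted.*

*Proof.* The superlevel sets of $h^*$ are half-lines, so $\Pr[h^*(Z+\varepsilon)>t]=J_\varepsilon(\Pr[h(X)>t])$. By (2), the variable $U=\min\{1,h(X')+\beta\}$ satisfies $\Pr[U>t]\ge\Pr[h^*(Z+\varepsilon)>t]-\beta$ for all $t$. Hence, for $v\in[0,1]$,

$$\Pr\big[\max\{J_r(h(X)),J_{r'}(U)\}>v\big]\ge\max\big\{\Pr[J_r(h^*(Z))>v],\ \Pr[J_{r'}(h^*(Z+\varepsilon))>v]\big\}-\beta .$$

The two events on the right are nested, so the larger probability is that of their union. Integrate over $v$, and use (3) to replace $U$ by $h(X')$. The second claim follows in the same way. $\square$

### B.4 PROOF OF LEMMA 2

Given a finite list of points, we can choose one whose value of $h$ is within $\alpha$ of the best, except with probability $\alpha$. By Hoeffding's inequality, the number of coins needed is polynomial in $1/\alpha$ and the length of the list. Below, $c_\varepsilon>0$ is a sufficiently small constant.

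***First step: $B=1$.*** Cut $\mathbb R$ into intervals of length $\alpha=c_\varepsilon\beta^2$. For each interval contained in $[X-\varepsilon,X+\varepsilon]$, draw $\lceil\alpha^{-1}\ln(1/\alpha)\rceil$ points from the Gaussian conditioned on it. Choose among all these points as above.

Fix $t$ and let $S=\{h>t\}$. Call an interval heavy if $S$ has conditional measure at least $\alpha$ in it. The union $U$ of the heavy intervals has measure at least $\gamma(S)-\alpha$. If $X$ is within $\varepsilon-\alpha$ of $U$, some heavy interval is sampled. A sample then hits $S$ except with probability $\alpha$. Isoperimetry and (3) give

$$\Pr[h(X')>t-\alpha]\ge J_{\varepsilon-\alpha}(\gamma(U))-2\alpha\ge J_\varepsilon(\gamma(S))-3\alpha-K\sqrt\alpha ,$$

which implies (2).

***Second step: raising a mean.*** Now let $B$ be arbitrary, and reset $\alpha=c_\varepsilon(\beta/B)^2$. Let $q:\mathbb R^B\to[0,1]$ be accessible through coins. Process the coordinates in order. At coordinate $i$, run the first step with accuracy $\alpha$ on

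$$z\mapsto\mathbb E\,q(X_1',\dots,X'_{i-1},z,Z_{i+1},\dots,Z_B),$$

where the expectation is over fresh Gaussians $Z_{i+1},\dots,Z_B$. One coin for $q$ simulates a coin for this function. By the second claim of Lemma 4 and by (4), the expected value of $J_\varepsilon$ at the conditional mean drops by at most $2K\sqrt\alpha$ per coordinate. Hence

$$\mathbb EJ_\varepsilon(q(X'))\ge J_\varepsilon(\mathbb Eq(X))-2BK\sqrt\alpha.\tag{14}$$

***Third step: all levels at once.*** For each multiple $l$ of $\beta/4$ in $[0,1]$, threshold an average of coins for $h$. This yields a coin whose bias $q_l$ is at least $1-\alpha$ on $\{h\ge l\}$ and at most $\alpha$ on $\{h<l-\beta/4\}$. Apply the second step to $q_l$, starting from $X$, and call the result $X^l$. By (14) and (3),

$$\Pr[h(X^l)\ge l-\beta/4]\ge\mathbb EJ_\varepsilon(q_l(X^l))-K\sqrt\alpha\ge J_\varepsilon(\Pr[h(X)\ge l])-(2B+2)K\sqrt\alpha .$$

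Choose $X'$ among the points $X^l$ as above. For $t\in[0,1]$, the level $l\in(t-\beta/4,t]$ gives (2). For other $t$, (2) is trivial. All three steps use $\operatorname{poly}(B/\beta)$ coins. $\square$

## C PROOFS OF THE PERFORMANCE BOUNDS

### C.1 PROOF OF THEOREM 1

After region $i$, let $j_i$ be the remaining budget. Let $p_i$ be the mean of $F$ with the first $i$ regions fixed at their final values. Set

$$V_i=J_{\psi_{M-i}(j_i)}(p_i).$$

We claim that for large $M$, conditionally on the first $i-1$ rounds,

$$\mathbb EV_i\ge V_{i-1}-3\eta/M.\tag{15}$$

Region $i$ has not been read before round $i$, so it is conditionally standard Gaussian. Put $j=j_{i-1}$ and $n=M-i$. If $j=0$, then $V_{i-1}=p_{i-1}$ and $V_i=p_i$, and (15) holds with no loss. Otherwise put

$$u=n+\eta M,\qquad y=\frac{j}{\sigma\sqrt u},\qquad r=\psi_n(j)=\chi(y),\qquad s=\psi_n(j)-\psi_n(j-1).$$

Then $r\le\varepsilon-\eta$ and $0\le s\le1/(\sigma\sqrt{\eta M})$.

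By (3), using estimates in the selection rule loses at most $2K\sqrt\beta+\beta$ in expectation. Lemma 4 loses another $2K\sqrt\beta$. The total is at most $\eta/M$. Now apply Lemma 1 to $h_i^*$, with $\rho=\varepsilon-\eta$ and $\theta=\eta^2\sigma^2$, so that $\theta s^2\le\eta/M$. For large $M$,

$$\mathbb EV_i\ge J_{r-r\sigma^2s^2/2}(p_{i-1})-2\eta/M.\tag{16}$$

It remains to compare $r-r\sigma^2s^2/2$ with $\psi_{n+1}(j)$. The implied constants below depend only on $\varepsilon$ and $\eta$. Since $\chi''$ is bounded, $\sigma\sqrt u\,s=\chi'(y)+O(u^{-1/2})$. Using $\chi(y)\le\min\{y,\varepsilon\}$ and $0\le\chi'\le1$, we get

$$\frac{r\sigma^2s^2}{2}=\frac{\chi(y)\chi'(y)^2}{2u}+O(u^{-3/2})\le\frac{y\chi'(y)}{2u}+O(u^{-3/2}).$$

Concavity gives $y\chi'(y)\le\varepsilon$ and

$$\psi_{n+1}(j)=\chi\Big(y\sqrt{\tfrac u{u+1}}\Big)\le r-\frac{y\chi'(y)}{2(u+1)}.$$

Thus $\psi_{n+1}(j)\le r-r\sigma^2s^2/2+O(M^{-3/2})$. Together with (16) and (3), this proves (15) for $M\ge M_0(\varepsilon,\eta)$.

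At the start, $|p_0-p|\le\zeta$. By concavity,

$$\psi_M(k)\ge\frac{\chi\big(k/(\sigma\sqrt M)\big)}{\sqrt{1+\eta}}\ge R(k,M)-(2+\varepsilon)\eta .$$

So (3) gives $V_0\ge J_{R(k,M)}(p)-(3+\varepsilon)\eta$. At the end,

$$V_M\le J_\varepsilon(F(x'))\le\mathbf 1_A(x')+\eta .$$

Summing (15) over $i$ yields

$$\Pr[x'\in A]\ge J_{R(k,M)}(p)-(7+\varepsilon)\eta .$$

Choose $\eta\le\xi/(7+\varepsilon)$. There are at most $M\le d$ rounds, and each uses $\operatorname{poly}(d/\beta)$ queries. $\square$

### C.2 PROOF OF THEOREM 2

If $k\ge\varepsilon\sigma\sqrt\nu$, take $A=\{x:x_1\le\Phi^{-1}(p)\}$. Then $\gamma(A+\Delta)\le J_\varepsilon(p)$.

Otherwise let $P$ be a packing of size $\nu$, and put

$$Q(x)=\sum_{i\in P}\lfloor x_i/\varepsilon\rfloor .$$

Choose an integer $m$ and a Borel set $A$ of measure $p$ with $\{Q>m\}\subseteq A\subseteq\{Q\ge m\}$. A perturbation in $\Delta$ touches at most $k$ pixels of $P$ and changes each corresponding summand by at most $1$. Hence $A+\Delta\subseteq\{Q\ge m-k\}$.

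Let $q=\Phi\big((\mathbb EQ-m)/(\sigma\sqrt\nu)\big)$. The Berry–Esseen theorem gives $|p-q|=O_\varepsilon(\nu^{-1/2})$ and

$$\gamma(A+\Delta)\le J_{k/(\sigma\sqrt\nu)}(q)+O_\varepsilon(\nu^{-1/2}).$$

Now apply (3). $\square$

### C.3 PROOF OF THEOREM 3

For $h:\Omega\to[\zeta,1-\zeta]$, let $h^+(z)$ be the maximum of $h$ on $N(\{z\})$. We first show that Lemma 1 holds on $(\Omega,\mu)$ for every $\rho<t$, with $h^+$ in place of $h(\cdot+\varepsilon)$ and $\sigma_\mu$ in place of $\sigma$. We follow Appendix B.2.

- By the hypothesis on $t$, the variable $h^+$ stochastically dominates $h^*(Z+t)$, where $h^*(Z)$ has the law of $h$ under $\mu$. The case $s=0$ and the first step therefore hold with $t$ in place of $\varepsilon$.
- The second step does not use monotonicity to derive (5) and (7), so both remain valid.
- Since $\Omega$ is finite, we may assume that $W_n\to W$, with $\mathbb EW=0$ and $\mathbb EW^2=1$, and that $s_n/N_n\to\lambda$. By (7), $g_n/N_n\to0$ everywhere. Inequality (8) gives $W^+-W\le\lambda\omega$, so $1\le\sigma_\mu^2\lambda^2\omega^2$. In particular $\lambda>0$.
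- There are no tails. Dividing (7) by $N_n^2$ and using (5) gives $(r\sigma_\mu^2\omega+\theta)\lambda^2\le r/\omega\le r\sigma_\mu^2\omega\lambda^2$, which is a contradiction.

Run Algorithm 1 with exact values of $h_i$, taking $z'$ to maximize $h_i$ on $N(\{z\})$. Use $\sigma_\mu$ for $\sigma$, and use $t$ for $\varepsilon$ in the definitions of $K$, $\eta$ and $\chi$. The inequality just proved gives (16) directly. The rest of Appendix C.1 then shows that, for large $M$,

$$\mu^M(A_M+\Delta)\ge J_{\min\{t,\;k/(\sigma_\mu\sqrt M)\}}\big(\mu^M(A_M)\big)-(7+t)\eta .$$

Let $M\to\infty$ and then $\eta\to0$.

For sharpness, let $W$ attain the variance $\sigma_\mu^2$, with $\mathbb EW=0$, and take

$$A_M=\Big\{x\in\Omega^M:\ \sum_{i=1}^MW(x_{P_i})\le\Phi^{-1}(p)\,\sigma_\mu\sqrt M\Big\}.$$

A perturbation in $\Delta$ that stays in $\Omega^M$ changes this sum by at most $k$. The central limit theorem gives $\mu^M(A_M)\to p$ and $\limsup_M\mu^M(A_M+\Delta)\le J_t(p)$. $\square$
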